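# Determinantal Limit Laws for the Discrete Stationarity System in Optimal Control of a Nonsmooth Semilinear Elliptic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bernreuther, Müller and Volkwein compute controls for $-\Delta y+a\max\{0,y\}=\mathcal B\mu$ by solving a mass-lumped stationarity system that contains the indicator function of $\{y>0\}$. We determine how often this system has a solution when the desired state is randomly perturbed. We work in dimension $d\le3$, on quasi-uniform meshes with a discrete maximum principle, near a stationary point that has a regular interior zero level set, a negative adjoint state on that set, and data of one sign near the boundary. Under mesh refinement, the probability that a nearby solution exists tends to the mean of $1/\det(I+T)$, where $T$ is an explicit positive semidefinite operator carried by the level set. This holds for finitely many controls and for $L^2$ controls, and two controls suffice to make the limit arbitrarily small. For finitely many controls, no convergent family of precomputed reduced spaces does better, and for generic $\mathcal B$ the nodes responsible for the failure converge to a determinantal point process.

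**Keywords:** Nonsmooth optimization, stationarity system, mass lumping, reduced basis method, Fredholm determinant, determinantal point process.

## 1 Introduction

We study the tracking problem

$$\min_{(y,\mu)\in V\times U}\ \tfrac12\|y-y^d\|^2+\tfrac\sigma2\|\mu\|_U^2\quad\text{s.t.}\quad-\Delta y+a\,y_+=\mathcal B\mu, \tag{P}$$

where $V=H_0^1(\Omega)$, $y_+=\max\{0,y\}$, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$. The inner product of $U$ is $\langle\cdot,\cdot\rangle$. The following is assumed throughout.

**Assumption 1.1.**

1) $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded convex polytope, and $a,\sigma>0$.
2) Either **(F)** $U=\mathbb R^n$ and $\mathcal B:U\to L^\infty(\Omega)$ is linear and injective, or **(D)** $U=L^2(\Omega)$ and $\mathcal B=I$.
3) $V_h\subset V$ are the $P_1$ finite element (FE) spaces on a quasi-uniform sequence of simplicial meshes with $h\to0$. The stiffness matrices have nonpositive off-diagonal entries.

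Friedrichs–Keller meshes satisfy 3). Let $\mathsf x_i$ be the interior nodes and $\varphi_i$ the hat functions, and set $m_i=\int\varphi_i$ and $(u,v)_h=\sum_im_iu(\mathsf x_i)v(\mathsf x_i)$. Bernreuther, Müller and Volkwein [2] approach (P) through the system

$$-\Delta y+ay_+=\mathcal B\mu,\qquad-\Delta p+a\mathbb 1_{\{y>0\}}p=y-y^d,\qquad\mathcal B^*p+\sigma\mu=0 \tag{1}$$

and its discretization, which asks for $(y,p,\mu)\in V_h\times V_h\times U$ with

$$\begin{aligned}(\nabla y,\nabla v)+a(y_+,v)_h&=(\mathcal B\mu,v)&&\forall v\in V_h,\\(\nabla p,\nabla v)+a(\mathbb 1_{\{y>0\}}p,v)_h&=(y-y^d,v)&&\forall v\in V_h,\\\mathcal B^*p+\sigma\mu&=0.\end{aligned} \tag{2}$$

We have absorbed their weight matrix into $\mathcal B$, and we project $y^d$ instead of interpolating it. They apply a pseudo semismooth Newton (PSN) method to (2) and to its reduced basis (RB) versions, in which $V_h$ is replaced by a subspace. Their algorithms are designed to approximate a solution of (2), so a convergence theory would first need such a solution to exist.

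Our goal is to determine how far existence can be guaranteed. We perturb $y^d$ randomly near a regular stationary point (Assumption 2.2) and count the solutions near that point. Let $T$ be the part of the reduced Hessian that the PSN matrix omits, normalized by the part that it keeps.

- In case (F), if $I+T$ is invertible, the mean number of solutions tends to $\mathbb E\,|\det(I+T)|^{-1}$. The limit is the same for FE spaces and for every convergent family of precomputed RB spaces (Theorem 3.1).
- If the adjoint state is negative on the zero level set of the state, the probability that (2) is solvable tends to $\mathbb E\det(I+T)^{-1}$ in both cases (Theorem 3.3). In case (D) this is a Fredholm determinant.
- Under the same sign condition, in case (F) with generic $\mathcal B$, the nodes at which the discrete optimal state vanishes converge to a determinantal point process (Theorem 3.5). For two controls, the smallest attainable gradient residual of an unsolvable system has exact order $h^d$ in probability (Corollary 3.6).

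Example 3.1 shows that the limit can be arbitrarily small for a problem with a unique, nondegenerate stationary point.

Necessary conditions in which the indicator function is relaxed to a multiplier with values in $[0,1]$ are due to Christof, Clason, Meyer and Walther [3]. System (1), its solvability for $L^2$ controls and the PSN method come from Christof and Müller [4]. Second-order terms generated by a kink appear in [5, 13]. The known cycles of semismooth Newton methods [1, 9] concern piecewise linear systems that do have a solution. We know of no earlier quantitative result on the solvability of (2).

Our volume computation has relatives in other fields. Linear programs with uniformly distributed right-hand sides select bases with determinantal weights [7, 8]. A related change of variables gives the density of regression quantiles [12], and we recall a squared-determinant limit law for the interpolated observations from [11]. In our setting the kinks are deterministic and determined by a PDE, the number of active kinks is random, and the control space may be infinite dimensional. No equidistribution of the nodes near the level set is needed.

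Section 2 collects approximation and sensitivity results. Section 3 contains the limit laws and two examples, and Section 4 concludes.

## 2 Analysis of the State and Adjoint Equations

For measurable $\chi:\Omega\to[0,1]$, let $G_\chi=(-\Delta+a\chi)^{-1}$. These operators are uniformly bounded from $L^2$ to $H^2\cap V\subset C^{0,1/2}(\bar\Omega)$. We identify a vector of nodal values with a function that is constant on each barycentric dual cell $\omega_i$, where $|\omega_i|=m_i$. For such $\chi$, let $G_{h,\chi}$ be the mass-lumped discretization of $G_\chi$.

Write $y_h(\mu)$ for the discrete state. We call $\chi$ *admissible* if it equals $1$ at the nodes with $y_h>0$ and $0$ at those with $y_h<0$. For admissible $\chi$, put

$$Y_h=G_{h,\chi}\mathcal B,\qquad H_h=\sigma I+Y_h^*Y_h,\qquad p_h=G_{h,\chi}(y_h-y^d).$$

Then $y_h=Y_h\mu$, and

$$F_h:=\mathcal B^*p_h+\sigma\mu=H_h\mu-Y_h^*y^d. \tag{3}$$

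A control is *weakly stationary* if $F_h=0$ for some admissible $\chi$. System (2) requires this for $\chi=\mathbb 1_{\{y_h>0\}}$.

We omit the index, or write $h=0$, for the continuous problem, where "node" means "point of $\Omega$". The vector $Y_{h,x}\in U$ is defined by $\langle Y_{h,x},v\rangle=(Y_hv)(x)$. It depends continuously on $x$.

### 2.1 Uniform Approximation

**Lemma 2.1.** *Let $h\to0$, where $h=0$ is allowed. Let $\mu_h\to\mu$ in $U$ and $y_h^d\to y^d$ in $L^2$, and let $\chi_h$ be admissible for $y_h(\mu_h)$.*

1) *The states converge uniformly to $y(\mu)$.*
2) *Along a subsequence, $\chi_h$ converges weakly-$*$ to an admissible $\chi$, and $p_h\to p$ uniformly.*
3) *If $\{y(\mu)=0\}$ is a null set, the whole sequence converges, and $Y_h\to Y$ in $\mathcal L(U,C(\bar\Omega))$.*

*Proof.* The piecewise constant version $\hat v$ of $v\in V_h$ satisfies $\|v-\hat v\|\le Ch\|\nabla v\|$. Strang's lemma therefore gives $\|G_{h,\chi}f-I_hG_\chi f\|_V\le Ch\|f\|$, where $I_h$ is the nodal interpolant. Combine this with the inverse estimate $\|v\|_\infty\le Ch^{-1/2}\|v\|_V$ and the identity $G_\chi-G_{\tilde\chi}=aG_\chi(\tilde\chi-\chi)G_{\tilde\chi}$ to obtain

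$$\|G_{h,\chi}f-G_{\tilde\chi}f\|_\infty\le C\big(h^{1/2}+\|\chi-\tilde\chi\|\big)\|f\|. \tag{4}$$

If $\tilde\chi\in[0,1]$ is the difference quotient of $\max\{0,\cdot\}$ between two states, then

$$y_h(\nu)-y_h(\mu)=G_{h,\tilde\chi}\mathcal B(\nu-\mu). \tag{5}$$

So the state depends Lipschitz continuously on the right-hand side, from $L^2$ to $C(\bar\Omega)$ and uniformly in $h\ge0$. By (4), $u=G_{\chi_h}\mathcal B\mu_h$ is uniformly within $O(h^{1/2})$ of both $y_h$ and $\hat y_h$. It solves the continuous state equation up to the defect $a(u_+-\chi_hu)=O(h^{1/2})$. This proves 1).

By 1), weak-$*$ limits of $\chi_h$ are admissible. Part 2) follows from (4) and the compact embedding of $H^2$ in $C(\bar\Omega)$. In 3), $\chi_h\to\mathbb 1_{\{y>0\}}$ almost everywhere, and (4) applies. □

### 2.2 Regular Stationary Points

Let $\Sigma_s=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<s\}$. From now on we also assume the following.

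**Assumption 2.2.** The triple $(\bar y,\bar p,\bar\mu)$ solves (1) for some $\bar y^d\in L^\infty(\Omega)$, and there are $s,c_0>0$ such that:

1) $\bar y>0$ in $\Sigma_s$, and $\nabla\bar y\ne0$ on $\bar\Gamma=\{x\in\Omega:\bar y(x)=0\}$.
2) In case (F), $\mathcal B\bar\mu\ge c_0$ in $\Sigma_s$. In case (D), $\bar\mu>0$ and $\bar y^d-\bar y\ge c_0$ in $\Sigma_s$.

Here $\bar y\in C^1(\Omega)$ because $\Delta\bar y$ is bounded. Fix a compact neighborhood $\mathcal N\subset\Omega\setminus\Sigma_{3s/4}$ of $\bar\Gamma$ on which $\nabla\bar y\ne0$. If $\bar p<0$ on $\bar\Gamma$, we also arrange that $\bar p<0$ on $\mathcal N$. Let $\mathcal U$ be the closed ball of radius $r$ around $\bar\mu$.

**Lemma 2.3.** *Let $r>0$ and $h\ge0$ be small. Let $\mu\in\mathcal U$ and $\|y^d-\bar y^d\|_\infty\le r$, and let $\chi$ be admissible.*

1) *At the nodes outside $(\operatorname{int}\mathcal N)\cup\Sigma_{s/4}$, the state $y_h$ has the strict sign of $\bar y$.*
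2) *In case (D), $p_h<0$ at the nodes in $\Sigma_{3s/4}$.*
3) *In case (F), and in case (D) if $F_h=0$, we have $y_h>0$ at the nodes in $\Sigma_{s/4}$. If in addition $h=0$, then $\nabla y\neq0$ on $\mathcal N$.*

*Proof.* By Lemma 2.1, $y_h$ and $p_h$ are uniformly close to $\bar y$ and $\bar p$. This gives 1).

Suppose that $v=G_{h,\chi}f$ is positive at the nodes in $\Sigma_{3s/4}\setminus\Sigma_{s/4}$, and that $(f,\varphi_i)>0$ for the nodes in $\Sigma_{s/4}$. The block of the system matrix belonging to the latter nodes is an M-matrix, and its couplings to the other nodes are nonpositive. Hence $v$ is positive at these nodes too. For $h=0$, the strong maximum principle gives the same conclusion.

In case (F), apply this to $y_h$. In case (D), apply it first to $-p_h$ with $f=y^d-y_h$, and then to $y_h$ with $f=-p_h/\sigma$. Finally, in the situation of 3) with $h=0$, the function $\Delta(y-\bar y)$ is small in $L^\infty$. So $y-\bar y$ is small in $C^1(\mathcal N)$. □

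We call a control *regular* if it is covered by 3) with $h=0$. For such a control, $\Gamma=\{x\in\Omega:y(x)=0\}$ is a compact $C^1$ hypersurface. Define

$$\kappa=-\frac{a\,p}{|\nabla y|}\,\mathcal H^{d-1}|_\Gamma,\qquad K=\int_\Gamma Y_x\otimes Y_x\,\mathrm d\kappa(x),\qquad T=H^{-1/2}KH^{-1/2}. \tag{6}$$

Thus $T=\int_\Gamma q_x\otimes q_x\,\mathrm d\kappa$ with $q_x=H^{-1/2}Y_x$. It is of trace class, and it is positive semidefinite if $p<0$ on $\Gamma$. Eliminating the state and the adjoint from the PSN matrix leaves $H$, whereas the next lemma shows that the derivative of $F$ is $H+K$.

**Lemma 2.4.** *Let $\mu$ and $\mu_t$ be regular with $(\mu_t-\mu)/t\to\dot\mu$ in $U$, and let $y_t^d=y^d+t\dot y^d$. Then $(y_t-y)/t\to Y\dot\mu$ uniformly, and*

$$(F_t-F)/t\rightharpoonup(H+K)\dot\mu-Y^*\dot y^d.$$

*In case (F), $F$ is continuously differentiable in $(\mu,y^d)$.*

*Proof.* The first claim follows from (4) and (5), since $\tilde\chi\to\chi$ almost everywhere. The functions $\chi_t$ and $\chi$ differ only at points of $\mathcal N$ with $|y|\le C|t|$. In local $C^1$ coordinates $(y,x')$, we have $y_t=y+t(Y\dot\mu)(0,x')+o(t)$ uniformly on this set. Hence $(\chi_t-\chi)/t$ is bounded in $L^1$ and converges as a measure to $Y\dot\mu\,|\nabla y|^{-1}\mathcal H^{d-1}|_\Gamma$. Now divide

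$$\langle\mathcal B^*(p_t-p),v\rangle=(y_t-y-t\dot y^d,Yv)-a\int_\Omega(\chi_t-\chi)\,p_t\,Yv\,\mathrm dx$$

by $t$ and pass to the limit. In case (F), the derivative is continuous by Lemma 2.1 and because $y$ depends continuously on $\mu$ in $C^1(\mathcal N)$. □

## 3 Solvability of the Discrete Stationarity System

We consider desired states

$$y^d(\xi)=\bar y^d+\mathcal D\xi,\qquad\mathcal D\xi=\sum_j\xi_jg_j,\qquad g_j\in L^\infty(\Omega),$$

where the $\xi_j$ are independent and uniformly distributed on $[-\delta,\delta]$.

- In case (F), there are $n$ terms, and $R=Y^*\mathcal D$ is assumed invertible at $\bar\mu$. Such $g_j$ exist because $\mathcal B$ is injective.
- In case (D), the $g_j$ are linearly independent, span a dense subspace of $L^2$, and satisfy $\sum_j\|g_j\|_\infty<\infty$.

Let $Q$ be the cube of all $\xi$. In every statement below, first $r$ and then $\delta$ are fixed sufficiently small, and then $h\to0$. We write $N_h(\xi)$ for the number of solutions of (2) with control in $\mathcal U$. In the limits, $\Gamma$, $\kappa$, $q_x$ and $T$ are evaluated at the solution of (1) in $\mathcal U$ for $y^d(\xi)$, which will be seen to be unique.

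### 3.1 Mean Number of FE and RB Solutions

**Theorem 3.1.** *In case (F), suppose that $I+T$ is invertible at the reference point. Pose (2) on subspaces $W_h\subset V_h$ that do not depend on $\xi$ and satisfy $\operatorname{dist}_V(y(\mu),W_h)\to0$ for all $\mu\in\mathcal U$. Then*

$$\mathbb E[\psi N_h]\to\mathbb E\frac{\psi}{|\det(I+T)|}\qquad\text{for all }\psi\in C_c(\operatorname{int}Q).$$

*In particular, $\limsup_h\mathbb P(N_h\ge1)\le\mathbb E\,|\det(I+T)|^{-1}$.*

*Proof.* In this proof the discrete objects refer to $W_h$ and to $\chi_h=\mathbb 1_{\{y_h>0\}}$. The functions $w$ with $\operatorname{dist}_V(w,W_h)\to0$ form a closed subspace of $V$. It contains the states, so by (5) it contains the ranges of their derivatives $Y$.

Let $\mu_h\to\mu$ in $\mathcal U$ and choose $w_h\in W_h$ with $w_h\to y(\mu)$ in $V$. For $e=y_h(\mu_h)-w_h$, monotonicity gives

$$\|\nabla e\|^2\le(\mathcal B\mu_h,e)-(\nabla w_h,\nabla e)-a((w_h)_+,e)_h=o(1)\|e\|_V.$$

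So the states converge, and $\chi_h\to\chi$ in measure. The same estimate for the linear equation gives $Y_hv\to Yv$ in $V$. By compactness of $\mathcal U$, the quantities $H_h$, $R_h=Y_h^*\mathcal D$ and

$$\Xi_h(\mu)=R_h^{-1}(H_h\mu-Y_h^*\bar y^d) \tag{7}$$

converge uniformly to $H$, $R$ and $\Xi$.

By (3), $\mu$ yields a solution for $\xi$ exactly when $\Xi_h(\mu)=\xi$. On each of the finitely many sets where $\chi_h$ is constant, $\Xi_h$ is affine and injective. Hence

$$\int_Q\psi N_h\,\mathrm d\xi=\int_{\mathcal U}\psi(\Xi_h)\frac{\det H_h}{|\det R_h|}\,\mathrm d\mu\ \longrightarrow\ \int_{\mathcal U}\psi(\Xi)\frac{\det H}{|\det R|}\,\mathrm d\mu.$$

Lemma 2.4 gives $D\Xi=R^{-1}(H+K)$. Thus $\Xi$ is a diffeomorphism from $\operatorname{int}\mathcal U$ onto a neighborhood of $Q$, with

$$\mathrm d\xi=\frac{\det H}{|\det R|}\,|\det(I+T)|\,\mathrm d\mu. \tag{8}$$

Substituting (8) proves the claim. □

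### 3.2 Probability of Solvability

Let $J_h$ be the reduced objective. Consider controls $\mu,\nu$ with states $y,z$, and let $\chi$, $p_h$, $F_h$ belong to $\mu$. Testing the adjoint equation with $z-y$ gives

$$J_h(\nu)-J_h(\mu)=\langle F_h,\nu-\mu\rangle+\tfrac12\|z-y\|^2+\tfrac\sigma2\|\nu-\mu\|_U^2-a(z_+-\chi z,p_h)_h. \tag{9}$$

For $h=0$, the last product is that of $L^2$.

**Lemma 3.2.** *Let $\bar p<0$ on $\bar\Gamma$. For small $h\ge0$ and all $\xi\in Q$, there is exactly one weakly stationary control $\mu_h(\xi)\in\mathcal U$, namely the minimizer of $J_h$ on $\mathcal U$. It is Lipschitz continuous in $y^d\in L^2$, uniformly in $h$, and $\mu_h\to\mu_0$ uniformly on $Q$.*

*Proof.* We have $z_+-\chi z\ge0$, with equality where $yz>0$. For $\mu,\nu\in\mathcal U$, Lemmas 2.1 and 2.3 give $p_h<0$ at all other nodes. Hence

$$J_h(\nu)\ge J_h(\mu)+\langle F_h,\nu-\mu\rangle+\tfrac\sigma2\|\nu-\mu\|_U^2. \tag{10}$$

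So $J_h$ is strongly convex on $\mathcal U$, and any weakly stationary control in $\mathcal U$ is its unique minimizer $\mu_h$.

Replacing $y^d$ by $\tilde y^d$ changes $J_h$ by a function with Lipschitz constant $C\|y^d-\tilde y^d\|$. The proof of Lemma 2.1 shows that $J_h\to J$ uniformly. Quadratic growth now gives the Lipschitz bound and the convergence. In particular, $\|\mu_h-\bar\mu\|_U<r/2$ for small $\delta$ and $h$.

It remains to show that $\mu_h$ is weakly stationary. Let $\mathcal F(\mu)$ be the set of values of $F_h$ over all admissible $\chi$. In the variables $p_h$ and $\lambda=\chi p_h$, the adjoint equation is linear, and the constraint at the zeros of the state reads $p_h\le\lambda\le0$. So $\mathcal F(\mu)$ is convex. If $\nu\to\mu$, elements of $\mathcal F(\nu)$ have a subsequence converging to an element of $\mathcal F(\mu)$. This is clear for $h>0$ and follows from Lemma 2.1 for $h=0$.

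For $v\in U$ and small $t>0$, minimality and (10) give $\langle g,v\rangle\ge0$ for all $g\in\mathcal F(\mu_h+tv)$. Letting $t\downarrow0$ shows that no $v$ strictly separates $0$ from the compact convex set $\mathcal F(\mu_h)$. Hence $0\in\mathcal F(\mu_h)$. □

By Lemma 2.3, $\mu_0(\xi)$ is regular and therefore solves (1). For $h>0$, let $S_h(\xi)$ be the set of nodes at which $y_h(\mu_h(\xi))$ vanishes. These nodes lie in $\mathcal N$. If the superscript $0$ refers to the choice $\chi^0=\mathbb 1_{\{y_h>0\}}$, then for every admissible $\chi$

$$F_h=H_h^0\mu_h-(Y_h^0)^*y^d-a\sum_{i\in S_h}m_i\chi_ip_h(\mathsf x_i)\,Y^0_{h,\mathsf x_i},\qquad\langle Y^0_{h,\mathsf x_i},\mu_h\rangle=0\quad(i\in S_h). \tag{11}$$

**Theorem 3.3.** *In either case (F) or (D), let $\bar p<0$ on $\bar\Gamma$. For the FE system (2), we have $N_h\in\{0,1\}$ and*

$$N_h\overset{*}{\rightharpoonup}\frac1{\det(I+T)}\qquad\text{in }L^\infty(Q,\mathbb P).$$

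*In particular, the probability that (2) has a solution with control in $\mathcal U$ tends to $\mathbb E\det(I+T)^{-1}$.*

*Proof.* Lemma 3.2 gives $N_h\le1$, so case (F) follows from Theorem 3.1. Consider case (D).

If $S_h=\emptyset$, then $N_h=1$. If $N_h=1$ and $i\in S_h$, then $y^d$ is orthogonal to $Y_h^0(H_h^0)^{-1}Y^0_{h,\mathsf x_i}$. This function is positive at $\mathsf x_i$, because $Y_h^0$ maps onto $V_h$. There are only finitely many such functions, and the $g_j$ span a dense subspace, so this event is null. Hence $N_h=\mathbb 1_{\{S_h=\emptyset\}}$ almost surely.

Fix $l\in\mathbb N$, freeze $\xi_j$ for $j>l$, and let $\mathcal D_l$ be the restriction of $\mathcal D$ to the first $l$ variables. The maps

$$\Phi_h(\xi_1,\dots,\xi_l)=\mathcal D_l^*\,y_h(\mu_h(\xi))\in\mathbb R^l$$

are uniformly Lipschitz and converge uniformly to $\Phi_0$. Under these two conditions, $\det D\Phi_h\overset*\rightharpoonup\det D\Phi_0$ in $L^\infty$ [6, Theorem 8.20]. By Fubini's theorem and dominated convergence, the same holds on $Q$.

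We compute both determinants. Let $M_h=(H_h^0)^{-1/2}(Y_h^0)^*\mathcal D_l$, and let $P_h$ be the orthogonal projection onto the span of the vectors $q_{h,i}=(H_h^0)^{-1/2}Y^0_{h,\mathsf x_i}$, $i\in S_h$. By (11),

$$(H_h^0)^{1/2}\mu_h=(I-P_h)(H_h^0)^{-1/2}(Y_h^0)^*y^d.$$

The operators here depend only on the signs of the nodal values. This identity and Lemma 2.4, applied to the Lipschitz map $\mu_0$, give almost everywhere

$$D\Phi_h=M_h^*(I-P_h)M_h,\qquad D\Phi_0=M^*(I+T)^{-1}M.$$

By Lemma 2.1, $M_h$ converges pointwise and boundedly to $M$, which is injective. Let $\Pi_h$ and $\Pi^l$ be the orthogonal projections onto the ranges of $M_h$ and $M$. Cancelling the Gram determinants, we obtain

$$\theta_h:=\det(I-\Pi_hP_h\Pi_h)\ \overset*\rightharpoonup\ \theta^l:=\det\big(I-\Pi^lT(I+T)^{-1}\Pi^l\big).$$

If $S_h=\emptyset$, then $\theta_h=1$. If $i\in S_h$, then $P_h$ dominates the projection onto $q_{h,i}$, so

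$$0\le\theta_h\le\|(I-\Pi_h)q_{h,i}\|^2/\|q_{h,i}\|^2.$$

Therefore, almost surely,

$$\limsup_{h\to0}|N_h-\theta_h|\le\varepsilon_l:=\max_{x\in\mathcal N}\frac{\|(I-\Pi^l)q_x\|^2}{\|q_x\|^2}.$$

As $l\to\infty$, $\Pi^l\to I$ strongly, since $H^{-1/2}G_\chi$ has dense range. The set $\{q_x:x\in\mathcal N\}$ is compact and avoids $0$, so $\varepsilon_l\to0$. The determinant is continuous in the trace norm [14], so

$$\theta^l\to\det\big(I-T(I+T)^{-1}\big)=\det(I+T)^{-1}.$$

All these quantities lie in $[0,1]$, and dominated convergence completes the proof. □

The limit is smaller than one whenever $T\ne0$. In case (D), this holds as soon as $\Gamma\neq\emptyset$.

**Corollary 3.4.** *In Theorem 3.3, suppose that $\bar\mu$ is the only weakly stationary control for $\bar y^d$. With probability tending to $1-\mathbb E\det(I+T)^{-1}$, system (2) has no solution at all. In that event, the PSN iteration for (2) enters a cycle of length at least two from every initial guess.*

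*Proof.* Weakly stationary controls satisfy $\sigma\|\mu\|_U^2+\|y_h\|^2=(y_h,y^d)$ and are therefore bounded. By (4), the controls $-\mathcal B^*p_h/\sigma$ are precompact as $h,\delta\to0$. By Lemma 2.1, their limits are weakly stationary for $\bar y^d$. So for small $\delta$ and $h$, all solutions of (2) have their control in $\mathcal U$.

A PSN step solves the linear system obtained by freezing $\chi=\mathbb 1_{\{y>0\}}$ and writing $y_+=\chi y$. There are finitely many such $\chi$, so the iteration is eventually periodic. A fixed point would solve (2). □

### 3.3 Distribution of the Zero Nodes

In case (F), we say that $\mathcal B$ is in *general position* if, for all small $h$ and all $\{0,1\}$-valued $\chi$, any $n$ of the vectors $Y_{h,\mathsf x_i}$ are linearly independent. Since $G_{h,\chi}$ maps $L^\infty$ onto $V_h$, this excludes the zero sets of countably many nonzero polynomials in $\mathcal B$. It therefore holds on a residual set.

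Assumption 2.2 and the sign condition on $\bar p$ survive a small perturbation of $\mathcal B$ if we keep $\bar\mu$ and replace $\bar y^d$ by $y^d(\Xi(\bar\mu))$. So general position is compatible with our other hypotheses.

In general position, (11) and $\mu_h\ne0$ imply $|S_h|\le n-1$. They also determine the products $\chi_ip_h(\mathsf x_i)$, hence $p_h$, and hence the multipliers $\chi_i$. Let $X_h=\{(\mathsf x_i,\chi_i):i\in S_h\}$.

**Theorem 3.5.** *In case (F), let $\bar p<0$ on $\bar\Gamma$ and let $\mathcal B$ be in general position. Let $k\ge0$, and let $\psi$ be continuous on $Q\times(\bar\Omega\times[0,1])^k$ and symmetric in the $k$ pairs. Then*

$$\mathbb E\big[\psi(\xi,X_h);\,|S_h|=k\big]\to\mathbb E\,\frac1{k!\det(I+T)}\int_{(\Gamma\times[0,1])^k}\psi\,\det\big[\langle q_{x_i},q_{x_j}\rangle\big]_{i,j=1}^k\prod_{i=1}^k\mathrm d\kappa(x_i)\,\mathrm dt_i. \tag{12}$$

Given $\xi$, the limit is thus a determinantal point process on $\Gamma$ with independent, uniformly distributed multipliers. Its number of points is a sum of independent Bernoulli variables with means $\tau_j/(1+\tau_j)$, where $\tau_j$ are the eigenvalues of $T$; cf. [10].

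*Proof.* For $\psi=1$, the left-hand sides of (12) sum to one over $k$. So do the right-hand sides, by the Fredholm expansion of $\det(I+T)$. It therefore suffices to prove "$\liminf\ge$" for $\psi\ge0$: the masses must then converge, and the reverse inequality follows by considering $\|\psi\|_\infty-\psi$. We may assume that $\psi$ vanishes for $\xi$ near $\partial Q$, and we extend it by zero. Since $Y_x\perp\mu$ on $\Gamma$, we may also assume $k<n$.

*Step 1: an exact formula.* For a set $S$ of $k$ nodes, let $Z_S$ consist of the $\mu\in\operatorname{int}\mathcal U$ whose discrete state vanishes at exactly these nodes. It is a finite union of relatively open subsets of $(n-k)$-dimensional subspaces, one for each sign pattern.

For $\mu\in Z_S$ and $t\in[0,1]^k$, take the admissible $\chi$ that equals $t$ on $S$, and define $\Xi_h(\mu,t)$ by (7). By uniqueness of the control and the multipliers, a point $\xi\in Q$ has exactly one preimage if $S_h(\xi)=S$, and none otherwise.

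Let $\mathsf Y$ be the matrix with columns $Y_{h,\mathsf x_i}$, $i\in S$. The tangent space of $Z_S$ is $\ker\mathsf Y^\top$. It does not depend on $t$, since $t$ has no effect on functions that vanish on $S$. Differentiating $F_h=0$ along $Z_S\times[0,1]^k$ gives

$$R_h\dot\xi=H_h\dot\mu-a\sum_{i\in S}m_ip_h(\mathsf x_i)\,Y_{h,\mathsf x_i}\,\dot t_i.$$

If the columns of $\mathsf E$ form an orthonormal basis of $\ker\mathsf Y^\top$, then multiplying $[\mathsf E,H_h^{-1}\mathsf Y]$ by $[\mathsf E,\mathsf Y]^\top$ shows that

$$|\det[H_h\mathsf E,\mathsf Y]|=\det H_h\,\frac{\det(\mathsf Y^\top H_h^{-1}\mathsf Y)}{\sqrt{\det\mathsf Y^\top\mathsf Y}}.$$

The area formula now yields

$$\int_{\{S_h=S\}}\psi\,\mathrm d\xi=\Big(\prod_{i\in S}m_i\Big)\mathcal I_h(S),\qquad\mathcal I_h(S)=\int_{[0,1]^k}\int_{Z_S}\frac{\psi\,w_h}{\sqrt{\det\mathsf Y^\top\mathsf Y}}\,\mathrm d\mathcal H^{n-k}\,\mathrm dt,$$

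where $\psi$ is evaluated at $\xi=\Xi_h(\mu,t)$ and

$$w_h=\frac{\det H_h}{|\det R_h|}\,\det(\mathsf Y^\top H_h^{-1}\mathsf Y)\prod_{i\in S}a|p_h(\mathsf x_i)|.$$

Since $m_i=|\omega_i|$, the sum over all $S$ equals $\frac1{k!}\int_{\Omega^k}\mathcal I_h(S(x))\,\mathrm dx$. Here $S(x)$ consists of the nodes whose dual cells contain $x_1,\dots,x_k$, and the integrand is zero unless these are distinct interior nodes.

*Step 2: the limit for fixed points.* Fix distinct $x_1,\dots,x_k\in\operatorname{int}\mathcal N$. Let $f(\mu)=(y(\mu)(x_j))_{j\le k}$, and let $f_h(\mu)$ be the vector of values of $y_h(\mu)$ on $S(x)$. By Lemma 2.1 and compactness of $\mathcal U$, the piecewise linear maps $f_h$ converge to the $C^1$ map $f$ in $W^{1,\infty}$.

Let $Z_x$ be the set of zeros of $f$ in $\operatorname{int}\mathcal U$ at which $Df$ has rank $k$. Near each such zero, the Lipschitz implicit function theorem represents $\{f_h=0\}$ as a graph that converges to the graph of $Z_x$ in $W^{1,\infty}$. By general position, $\{f_h=0\}$ and $Z_{S(x)}$ differ there by a set of lower dimension. The integrands converge locally uniformly, again by Lemma 2.1. Exhausting $Z_x$ by compact sets gives

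$$\liminf_{h\to0}\mathcal I_h(S(x))\ge\int_{[0,1]^k}\int_{Z_x}\frac{\psi\,w}{\sqrt{\det[\langle Y_{x_i},Y_{x_j}\rangle]}}\,\mathrm d\mathcal H^{n-k}\,\mathrm dt,$$

where $w$ is the continuous counterpart of $w_h$.

*Step 3: exchanging the integrations.* Apply Fatou's lemma in $x$. The set $\{(\mu,x):y(\mu)(x_j)=0\text{ for all }j\}$ is a $C^1$ manifold, and $w$ vanishes wherever the $Y_{x_j}$ are linearly dependent. The coarea formula for the two projections of this manifold turns the lower bound into

$$\frac1{k!}\int_{[0,1]^k}\int_{\mathcal U}\int_{\Gamma^k}\psi\,w\prod_{j=1}^k\frac{\mathrm d\mathcal H^{d-1}(x_j)}{|\nabla y(x_j)|}\,\mathrm d\mu\,\mathrm dt.$$

By (6) and (8), this is $|Q|$ times the right-hand side of (12). □

We can now measure the size of the obstruction. Let $\rho_h(\xi)=\inf_{\mu\in\mathcal U}|F_h|$ with $\chi=\mathbb 1_{\{y_h(\mu)>0\}}$. This is the smallest residual in the last equation of (2) when the first two are solved exactly.

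**Corollary 3.6.** *Under the assumptions of Theorem 3.5, $\rho_h\le Ch^d$. If $n=2$, then*

$$\lim_{\varepsilon\downarrow0}\,\liminf_{h\to0}\,\mathbb P(\rho_h\ge\varepsilon h^d)=1-\mathbb E\det(I+T)^{-1}.$$

*Proof.* The upper bound follows from (11), and $\rho_h=0$ if $S_h=\emptyset$.

Let $n=2$ and $S_h=\{i\}$, and let $e\perp\mu_h$ be the unit vector in the direction of $Y^0_{h,\mathsf x_i}$. Let $F^0$ and $F^1$ be the values of $F_h$ at $\mu_h$ when $\chi_i$ is replaced by $0$ and by $1$. This replacement changes $p_h$ by $o(1)$, so (11) gives

$$\gamma:=\min\{-\langle F^0,e\rangle,\langle F^1,e\rangle\}\ge ch^d\big(|Y_{\mathsf x_i}|\min\{\chi_i,1-\chi_i\}-o(1)\big).$$

Suppose that $\nu=\alpha\mu_h+\beta e\in\mathcal U$ has residual $g$ with $|g|\le2Ch^d$. By (10), $|\alpha\mu_h-\mu_h|\le|\nu-\mu_h|\le|g|/\sigma$. Hence $\alpha\mu_h\in\mathcal U$, its state has the same signs as that of $\mu_h$, and $F^0,F^1$ change by at most $C|g|$ when evaluated there.

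If $\beta=0$, then $g=F^0(\alpha\mu_h)$. Otherwise, monotonicity of subgradients gives $\langle g,e\rangle\le\langle F^0(\alpha\mu_h),e\rangle$ for $\beta<0$, and $\langle g,e\rangle\ge\langle F^1(\alpha\mu_h),e\rangle$ for $\beta>0$. In all cases $|g|\ge\gamma-C|g|$, so $\rho_h\ge c\gamma$. By (12), the limit law of $|Y_{\mathsf x_i}|\min\{\chi_i,1-\chi_i\}$ has no atom at zero, which proves the claim. □

### 3.4 Examples

Let $\Omega$, $a$ and $\sigma$ be as in Assumption 1.1, and let $w\in V$ solve $-\Delta w=1$. Choose a smooth radial function $\zeta$ with $|\zeta|\le1$ that equals $1$ outside a small interior ball and changes sign on exactly one sphere, where $\nabla\zeta\ne0$. It has no other zeros.

**Example 3.1.** We show that two controls can produce a limit arbitrarily close to any prescribed value in $(0,1)$.

Let $\bar y^d=1$, $z=w\zeta$, $f=-\Delta z+az_+$ and $G=G_{\mathbb 1_{\{z>0\}}}$. Take the ball so small that $\int z>0$. For small $\varepsilon,\beta>0$, set

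$$\bar y=\varepsilon z,\qquad\bar p=-G(1-\varepsilon z)<0,\qquad\alpha=(z,1-\varepsilon z)=-(f,\bar p)>0,$$

$$\bar\mu=\big(\sqrt{\varepsilon\alpha/\sigma},\,0\big),\qquad\mathcal B\mu=\mu_1\sqrt{\varepsilon\sigma/\alpha}\,f+\mu_2\,\beta\big(1+\alpha^{-1}(1,\bar p)f\big).$$

Substitution shows that (1) holds. The operator $\mathcal B$ is injective because $f$ is not constant, and Assumption 2.2 holds because $f\ge1$ near $\partial\Omega$.

Every weakly stationary control satisfies $\sigma|\mu|^2\le|\Omega|/4$. For $\varepsilon$ and $\beta$ below a fixed threshold, its state therefore obeys $\|y\|_\infty\le C(\sqrt\varepsilon+\beta)<1$, and its adjoint is negative. By (9), it is the strict global minimizer. So $\bar\mu$ is the only weakly stationary control, and Corollary 3.4 applies.

On $\bar\Gamma$ we have $Gf=z=0$, so $Y_x=(0,\beta(G1)(x))$. Hence $\det(I+T)=1+\tau$ at the reference point, with

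$$\tau=\frac{a\beta^2}{\varepsilon}\,(H^{-1})_{22}\int_{\bar\Gamma}\frac{(G1)^2\,|\bar p|}{|\nabla z|}\,\mathrm d\mathcal H^{d-1}\asymp\frac{\beta^2}{\varepsilon}.$$

By continuity, $\tau$ takes every value in $(0,\infty)$. For each such choice,

$$\lim_{\delta\downarrow0}\,\lim_{h\to0}\,\mathbb P\big(\text{(2) has a solution}\big)=\frac1{1+\tau}.$$

**Example 3.2.** The hypotheses of Theorem 3.3 can also be met in case (D) with $T\ne0$.

Let $z=\zeta G_1w$, with $\Delta\zeta$ so negative on the sphere that $-\Delta z>0$ there. The function $f=-\Delta z+az_+$ is continuous and equals $w$ outside the ball. Choose $\bar\mu$ smooth in $\Omega$, uniformly close to $f$, and equal to $w$ outside a fixed, slightly larger ball. Set

$$\bar y=y(\bar\mu),\qquad\bar p=-\sigma\bar\mu,\qquad\bar y^d=\bar y+\sigma(-\Delta+a\mathbb 1_{\{\bar y>0\}})\bar\mu.$$

Then (1) holds. The state is close to $z$ in $C^1_{\rm loc}(\Omega)$, and it is positive near $\partial\Omega$ by the maximum principle. So $\bar\Gamma$ is nonempty and regular, and $\bar p<0$ on it. Finally, $\bar y^d-\bar y\ge\sigma$ near $\partial\Omega$.

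## 4 Conclusion

Solvability of (1) does not pass to the mass-lumped system (2), even on fine meshes and for almost all data. Near a regular stationary point with negative adjoint on the zero level set, the asymptotic fraction of solvable instances is exactly $1/\det(I+T)$. No solver can improve on this fraction. For finitely many controls, no convergent family of precomputed reduced spaces can either. Allowing multipliers in $[0,1]$ at the zero nodes, as in [3], restores local existence and uniqueness by Lemma 3.2.

For finitely many controls in general position, the unavoidable residual is $O(h^d)$, so our results are compatible with the successful runs at fixed tolerance reported in [2]. We have not treated level sets that reach $\partial\Omega$ or reduced spaces that depend on $y^d$, and the point process limit is proved only in case (F).
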